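# Matching polynomial-time and low-degree rates for modal regression in the partially varying coefficient single-index model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Modal regression gains efficiency by choosing its bandwidth to minimize an asymptotic variance. This paper studies how much of that gain can be computed in the partially varying coefficient single-index model. The dimensions are fixed, the design density is known and bounded above and below, and the unknown functions have known smoothness $r>1$. The error is any normal scale mixture with bounded density and variance. We identify a critical scale $h_*$ and give a polynomial-time procedure that estimates and selects variables at the rate of the best bandwidth above $h_*$, without knowing the error law. We then prove that no statistic of degree up to a small power of $n$ does better, even if the error law is known. The bounds match up to an arbitrarily small power of $n$ in the sample size. For some $n$-dependent contaminated normal errors the resulting rate is $n^{-1/2}$, although the minimax rate is polynomially faster. With only one nonparametric component, the faster rate is attained in polynomial time.

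*Keywords:* Modal regression; Variable selection; Bandwidth selection; Low-degree lower bound; Statistical–computational gap

## 1. Introduction

The partially varying coefficient single-index model (PVCSIM) of Wong, Ip and Zhang (2008) is

$$Y=m(X,U,Z)+\varepsilon,\qquad m(x,u,z)=z^T\theta(u)+g(x^T\beta),\tag{1.1}$$

where $X\in\mathbb R^p$, $Z\in\mathbb R^q$, $U$ is a scalar, and $\theta(\cdot)$, $g(\cdot)$ and $\beta$ are unknown. We identify the index by $\beta_1=1$. Taking $\theta=0$ gives the single-index model, and taking $g$ linear gives the partially linear varying coefficient model. The appeal of (1.1) rests on the principle that a sum of univariate functions is no harder to estimate than one of them (Stone, 1985).

Yao, Lindsay and Li (2012) replaced least squares by the modal criterion $\sum_i\phi_h(\text{residual}_i)$, where $\phi_h$ is the $N(0,h^2)$ density. Zhu, Lv, Yu and Deng (2015) combined this criterion with the SCAD penalty to select variables in (1.1). They choose $h$ to minimize a variance factor $V(h)$ that depends only on the error law, and compute the fit by an EM-type iteration. If the error density has a sharp peak, a small $h$ makes $V(h)$ very small. It also makes the criterion highly nonconcave, so it is unclear whether the promised efficiency is available to any feasible algorithm.

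Computational barriers of this kind are known for linear regression in growing dimension $d$. Diakonikolas, Gao, Kane, Lafferty and Pensia (2025) proved a statistical query lower bound under oblivious contamination. The closest work is that of Compton and Schramm (2026). They gave a polynomial-time estimator that exploits low-noise observations when there are many more than $d^{3/4}n^{1/4}$ of them, and a statistical query lower bound below that level. In (1.1), by contrast, the dimension is fixed, and exhaustive search over $\beta$ or over a local polynomial takes polynomial time.

We show that a barrier appears nonetheless, already for $p=2$ and $q=1$, and we locate it. For a known, regular design and every normal scale mixture with bounded density and variance, $V(h)$ should be minimized only over $h\ge h_*$, for an explicit $h_*$ depending on $n$. A data-driven modal procedure attains the resulting rate in polynomial time, and low-degree statistics cannot improve on it. The same rate is the threshold for selecting index variables. Low-degree bounds are a standard form of evidence for computational hardness (Hopkins & Steurer, 2017; Schramm & Wein, 2022), but they do not cover all polynomial-time algorithms.

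The lower bound adapts the cumulant method of Schramm and Wein (2022), in the two-prior form of Rush, Skerman, Wein and Yang (2023). The new step bounds the cumulants of a sum of two random smooth functions, using local nondeterminism (Pitt, 1978) on a bipartite graph formed by the observations. Our scale-dependent information is akin to the smoothed Fisher information of Gupta, Lee, Price and Valiant (2022). Gradually shrinking the scale of a robust criterion is an old device (Blake & Zisserman, 1987).

Section 2 states the main results. Section 3 describes the bandwidth selection and the algorithm. Section 4 treats contaminated normal errors, and Section 5 concludes. The conditions and proofs are in the Appendix.

## 2. Estimation and variable selection

We observe $n$ independent copies of $(O,Y)$, where $O=(X,U,Z)$, under conditions C1–C3 of the Appendix. In brief, $O$ has a known density $\pi$ bounded above and below on a box, $\theta$ and $g$ are Hölder of order $r>1$, and $g'(0)$ is bounded away from zero. The error is an independent normal scale mixture whose mixing law $\nu$ may depend on $n$.

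### 2.1. The critical scale

For $0<h\le1$, put

$$F(h)=-E\phi_h''(\varepsilon),\quad V(h)=\frac{E\phi_h'(\varepsilon)^2}{F(h)^2},\quad W(h)=\min_{h\le a\le1}V(a),\quad J(h)=\frac{h^2}{W(h)}.$$

Here $V$ is the variance factor of Zhu et al. (2015), and $J(h)$ measures the information in one observation about a shift of size $h$. For a large sample size $N$, define

$$h_j(N)=\min\{h:NJ(h)\ge h^{-j/r}\},\qquad j=1,2,\tag{2.1}$$

$$h_*(N)=\max\{h\le h_2(N):NJ(h)\le h^{-1/r}\}.\tag{2.2}$$

Describing a function of $j$ variables to accuracy $h$ takes about $h^{-j/r}$ parameters. Thus $h_1$ is the finest resolution supported by the additive structure, and $h_2$ is the finest one supported by bivariate local fitting. Starting at $h_2$ and refining gradually, one first runs out of information at $h_*$.

We have $h_1\le h_*\le h_2$, and by continuity each defining inequality is an equality at the scale it defines. The corresponding rates for $\beta$ are

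$$\rho_*(N)=h_*^{1+1/(2r)}=\{W(h_*)/N\}^{1/2},\qquad \rho_1(N)=h_1^{1+1/(2r)}=\{W(h_1)/N\}^{1/2}.\tag{2.3}$$

### 2.2. Main results

Fix any $\alpha\in(0,1/2]$. All statements hold for $n\ge n_0(p,q,r,L,\alpha)$, where $L$ is the constant in C1–C3. Running time counts operations on real numbers.

**Theorem 1.** *Suppose C1–C3 hold. The algorithm of Section 3 runs in polynomial time and does not use $\nu$. With probability at least $1-n^{-3}$,*

(a) $\|\hat\beta-\beta\|<\rho_*(n^{1-\alpha})$ *and* $\max_l\|\hat\theta_l-\theta_l\|_\infty<h_*(n^{1-\alpha})$;

(b) $\hat\beta_j=0$ *whenever* $\beta_j=0$, *and* $\hat\theta_l\equiv0$ *whenever* $\theta_l\equiv0$.

Selection is therefore exact if all nonzero components are at least as large as the bounds in (a).

A statistic has *degree $D$* if it is a sum of bounded measurable functions, each depending on at most $D$ observations. These functions are otherwise arbitrary, and may depend on $n$, $\nu$ and $\pi$.

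**Theorem 2.** *Suppose C1 and C3 hold, and let $\delta=\rho_*(n^{1+\alpha})$. There is $c=c(p,q,r,L,\alpha)>0$ with the following properties.*

(a) *There are priors $\Pi_0,\Pi_1$ on the parameters satisfying C2, with $\beta_2=0$ under $\Pi_0$ and $\beta_2=\delta$ under $\Pi_1$, such that every statistic $T$ of degree at most $n^c$ satisfies*

$$(E_1T-E_0T)^2\le n^{-c}\,\mathrm{Var}_0(T).\tag{2.4}$$

*The moments are taken over both the prior and the data. Hence, as an estimator of $\beta_2$, $T$ has worst-case root mean squared error at least $\delta/4$.*

(b) *If $q\ge2$, then (2.4) also holds for a pair of such priors with $\theta_2\equiv0$ under $\Pi_0$ and $\theta_2(1/2)=c\,h_*(n^{1+\alpha})$ under $\Pi_1$.*

The next result gives the benchmark against which $\rho_*$ should be compared.

**Theorem 3.** *Suppose C1–C3 hold and $\nu$ is known. An estimator with unrestricted running time satisfies $\|\hat\beta-\beta\|\le\rho_1(n^{1-\alpha})$ with probability at least $1-n^{-3}$. If it is known that $\theta=0$, or that $g$ is linear, this is achieved in polynomial time.*

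**Remark 1.** The estimators of $\beta$ are bounded, so Theorems 1 and 3 also bound their root mean squared error, up to a factor of two.

**Remark 2.** With one nonparametric component, each observation involves one local piece of the unknown function, and the pieces can be searched separately. With two, each observation links a piece of $\theta$ to a piece of $g$. Fitting then resembles synchronization on a bipartite graph (Singer, 2011).

## 3. Bandwidth selection and estimation algorithm

Set $N=n^{1-\alpha}$ and $\eta=\alpha/(20r)$. With an accuracy level $e$ we associate the window width $b=n^{-\eta}e^{1/r}$. The sample is split into a bounded number of equal parts, and each successive fit or average uses a fresh part. Computations run in parallel over a grid share one part.

### 3.1. Bandwidth selection

Given a fit $\tilde m$ and a bandwidth $a$, let $\hat F(a)$ be the average of $-\phi_a''(Y-\tilde m(O))$ over a region specified below. Put $\hat V(a)=a^{-3}\max\{\hat F(a),0\}^{-2}$. The pair $(e,a)$ *passes test $j$* if

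$$\hat V(a)\le n^{4\eta}Ne^{2+j/r}.\tag{3.1}$$

### 3.2. Algorithm

Let $\omega$ be a smooth density supported in $\{\|x\|_\infty\le1/6\}$. Take its support so small that, under C2, $g'(x^T\beta)$ has constant sign and modulus at least $1/(2L)$ on it. Let $\chi_0,\dots,\chi_q$ be bounded functions dual to $1,z_1,\dots,z_q$ in $L^2([1,2]^q)$. Let $k_b$ be a compactly supported kernel of order $\lceil r\rceil$ and width $b$, taken one-sided near the ends of $[0,1]$. For a vector $v$, write $[v]$ for the projection of $v/v_1$ onto the set of indices allowed by C2.

**Step 0 (pilot).** Let $\tilde\beta=[v]$, where $v$ is a median-of-means estimate of $-E\{Y\nabla\omega(X)/\pi(O)\}$ based on a multiple of $\log n$ groups.

**Step 1 (local search).** Let $\mathcal Q$ be the set of polynomials in $(x,u,z)$ of degree at most $\lceil r\rceil$ with coefficients in $n^{-1}\mathbb Z\cap[-n,n]$. Consider all dyadic pairs with $n^{-\eta}N^{-r/(r+2)}\le e\le a\le1$. For each pair, cut $[-0.4,0.4]$ and $[0,1]$ into intervals $I$ and $I'$ of length of order $b$. In each window $\{x^T\tilde\beta\in I,\ u\in I'\}$, maximize $\sum_i\phi_a(Y_i-P(O_i))$ over $P\in\mathcal Q$. Compute $\hat F(a)$ in one window. Among the pairs passing test 2, keep one with the smallest $e$, together with its fit $\tilde m$.

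**Step 2 (bandwidth).** Compute $\hat F$ on $\{\|x\|_\infty\le1/6\}$, and let $a$ minimize $\hat V$ over the dyadic points of $[n^\eta e,1]$. If $(e,a)$ fails test 1, go to Step 4.

**Step 3 (scoring).** Put $R=-\phi_a'(Y-\tilde m(O))/\hat F(a)$. For a weight function $A$, define

$$\hat{\mathcal L}(A)=\int\tilde mA+\text{average of }\{R\,A(O)/\pi(O)\}.$$

Compute successively

$$\hat\beta=[\hat{\mathcal L}(-\nabla\omega)],\quad \hat\theta_l(u_0)=\hat{\mathcal L}\{\omega(x)\chi_l(z)k_b(u-u_0)\},\quad \hat g(t_0)=\hat{\mathcal L}\{2^{1-p}\chi_0(z)k_b(x^T\hat\beta-t_0)\}.$$

Here $u_0$ and $t_0$ run over grids with mesh of order $n^{-\eta}e$, and we interpolate linearly. At the $k$th scoring step we use $|t_0|\le1/3-2k/\log n$. Replace $\tilde m$ by $z^T\hat\theta(u)+\hat g(x^T\hat\beta)$ and $e$ by $n^{-\eta/2}e$, and return to Step 2.

**Step 4 (selection).** Let $(\bar e,\bar a)$ be the last pair that passed test 1. Repeat the scoring step $\lceil2/\eta\rceil$ times, holding $\bar e$, $\bar a$ and $\hat F(\bar a)$ fixed. Set $\hat\theta_l$ to zero if $\|\hat\theta_l\|_\infty\le\lambda_1$, and $\hat\beta_j$ to zero if $|\hat\beta_j|\le\lambda_2$, where

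$$\lambda_1=n^{-3\eta/4}\bar e,\qquad \lambda_2=n^{-2\eta}\bar e^{\,1+1/(2r)}.$$

If a required pair does not exist, or test 1 is passed more than $2/\eta+1$ times, return an arbitrary parameter value. Since the dimension is fixed, $|\mathcal Q|$ is polynomial in $n$, and all integrals can be computed to accuracy $n^{-2}$ in polynomial time.

## 4. Contaminated normal errors

Consider the symmetric unimodal law

$$\varepsilon\sim(1-w)N(0,1)+wN(0,w^2),\qquad w=n^{-\gamma},\quad 0<\gamma<\frac r{r+1}.\tag{4.1}$$

Define

$$\gamma_*=\max\Big\{\frac{3r}{4r+2},\ \frac r{r+2}\Big\}.$$

For every $r>1$ we have $\gamma_*<r/(r+1)$.

**Corollary 1.** *Suppose C1, C2 and (4.1) hold. For every sufficiently small $\alpha>0$ and all large $n$:*

(a) *The minimax root mean squared error for $\beta$ is $n^{-(1+\gamma)/2+o(1)}$. If $\theta=0$ or $g$ is linear, error $n^{-(1+\gamma)/2+\alpha}$ is attained in polynomial time.*

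(b) *If $\gamma<\gamma_*$, error $n^{-(1+\gamma)/2+\alpha}$ is attained in polynomial time in the full model.*

(c) *If $\gamma>\gamma_*$, every estimator of degree at most $n^c$ has worst-case error at least $n^{-1/2-\alpha}$ in the full model.*

For example, if $r=2$ and $\gamma=0.65$, the minimax exponent is $0.825$ and the low-degree exponent is $1/2$.

The first term in $\gamma_*$ agrees with the threshold of Compton and Schramm (2026) when $d$ is replaced by the usual number of knots, $n^{1/(2r+1)}$. The second comes from local search and dominates for $r>4$. The exponent $r/(r+1)$ corresponds to the connect-the-dots threshold of Arias-Castro, Donoho, Huo and Tovey (2005).

A gap also occurs for an error law that does not change with $n$.

**Corollary 2.** *Suppose C1 and C2 hold and $\gamma_*<\gamma<r/(r+1)$. There is a fixed error law satisfying C3 with the following property. For every small $\alpha>0$ and infinitely many $n$, error $n^{-(1+\gamma)/2+\alpha}$ is attainable for $\beta$, while every estimator of degree at most $n^c$ has worst-case error at least $n^{-1/2-\alpha}$.*

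## 5. Conclusions

Under C1–C3, minimizing the modal variance over $h\ge h_*$ gives a rate that is attained in polynomial time and that low-degree statistics cannot improve. Adding a second univariate function to a model can worsen this rate by a power of $n$ without changing the minimax exponent.

The results concern powers of $n$, so they say nothing about efficiency constants when $\inf V$ stays away from zero. We have shown that $\rho_1$ has the minimax exponent only for (4.1). Unknown designs, unbounded error densities, and hardness based on a reduction are not treated here.

## Appendix: Proofs

Fix $p\ge2$, $q\ge1$, $r>1$ and $L\ge4$.

**C1.** $O$ has a known density $\pi$ on $[-1,1]^p\times[0,1]\times[1,2]^q$, with $L^{-1}\le\pi\le L$.

**C2.** $\beta_1=1$ and $\sum_{j\ge2}|\beta_j|\le1/2$. The functions $\theta_l$ on $[0,1]$ and $g$ on $[-2,2]$ have Hölder norms of order $r$ at most $L$, and $|g'(0)|\ge1/L$.

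**C3.** $\varepsilon=S\xi$, where $O$, $S\sim\nu$ and $\xi\sim N(0,1)$ are independent, $S>0$, $ES^2\le L$ and $ES^{-1}\le L$.

Positive constants $c,C$ may change from line to line and depend only on $p,q,r,L,\alpha$. "With high probability" means with probability at least $1-n^{-k}$, for any fixed $k$. We use only polynomially many such events.

By Markov's inequality, $P\{1/(4L)\le S\le2\sqrt L\}\ge1/2$. Hence the error density $f$ and the factor $V$ satisfy

$$c\exp(-Cy^2)\le f(y)\le C,\qquad V(a)\asymp a^{-3}F(a)^{-2}.\tag{A.1}$$

Also $F(a)=(2\pi)^{-1/2}E(S^2+a^2)^{-3/2}$. This gives $c\le F(a)\le Ca^{-2}$, $F(a)\ge ca^{-3}\nu(0,a]$, and $F(ka)\ge k^{-3}F(a)$ for $k\ge1$. So, for $a\le ka\le1$,

$$ca\le W(a)\le C,\quad \nu(0,a]^2\le\frac{Ca^3}{V(a)}\le CaJ(a),\quad V(ka)\le Ck^3V(a),\quad W(ka)\le Ck^3W(a).\tag{A.2}$$

In particular,

$$cN^{-r/(r+j)}\le h_j(N)\le CN^{-r/(2r+j)}.\tag{A.3}$$

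Define $\Psi_a(t)=E\{\phi_a(\varepsilon)-\phi_a(\varepsilon+t)\}/F(a)$. This is a probability mixture of the functions $s^2\{1-\exp(-t^2/2s^2)\}$ with $s\ge a$. Therefore

$$\begin{gathered}c\min(a^2,t^2)\le\Psi_a(t)\le t^2/2,\qquad \Psi_a(t+t')\le2\Psi_a(t)+2\Psi_a(t'),\\ |\Psi_a''|\le1,\qquad|\Psi_a''(t)-1|\le2t^2/a^2.\end{gathered}\tag{A.4}$$

With $N,\eta,b$ as in Section 3, call $(e,a)$ *$j$-admissible* if $e\le a\le1$ and $V(a)\le n^{5\eta}Ne^{2+j/r}$. Since $V(a)\ge ce$ and $\alpha=20r\eta$, such a pair satisfies

$$\frac{V(a)}{nb^j}\le n^{-13\eta}e^2,\qquad neb^j\ge cn^{13\eta},\qquad b\ge cn^{-1/(r+1)}.\tag{A.5}$$

Integration by parts gives $-\int m\nabla\omega=\lambda\beta$ with $|\lambda|\ge1/(2L)$. So the pilot satisfies $\|\tilde\beta-\beta\|\le C(\log n/n)^{1/2}=o(b)$ with high probability.

**Lemma 1.** *Take $M$ observations conditioned on $O$ lying in a given set, and put $\mathcal E(P)=E\Psi_a\{m(O)-P(O)\}$ under that conditional law. With high probability, the maximizer $\hat P$ of the modal criterion over a finite class $\mathcal F$ satisfies*

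$$\mathcal E(\hat P)\le3\min_{\mathcal F}\mathcal E+CV(a)\log(n|\mathcal F|)/M.\tag{A.6}$$

*If $(e,a)$ is 2-admissible, its fit in Step 1 has error at most $Cn^{-\eta}e$ on every window, with high probability.*

**Proof.** The variable $\{\phi_a(\varepsilon)-\phi_a(Y-P(O))\}/F(a)$ has mean $\mathcal E(P)$. It is bounded by $1/\{aF(a)\}\le CV(a)$. Since $f\le C$, its second moment is at most

$$Ca^{-3}F(a)^{-2}E\min\{a^2,(m-P)^2\}\le CV(a)\mathcal E(P).$$

Bernstein's inequality and a union bound give (A.6).

Each window contains at least $cnb^2$ observations with high probability. By Taylor expansion, some $P^*\in\mathcal Q$ is within $Cb^r\le Cn^{-\eta}e$ of $m$ on the window. By (A.4)–(A.6), the average of $\Psi_a(\hat P-P^*)$ over the window is at most $Cn^{-2\eta}e^2$. Markov's inequality then gives $|\hat P-P^*|\le Cn^{-\eta}e$ on half of its volume.

The window is convex. For fixed degree and dimension, the supremum of a polynomial's modulus on a convex body is at most $C$ times its supremum on any subset of half the volume (Brudnyi & Ganzburg, 1973). The claim follows. ∎

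**Lemma 2.** *Let $(e,a)$ be 1-admissible, with $a\ge n^\eta e$ and $\hat F(a)=F(a)\{1+O(n^{-\eta})\}$. Suppose $|\tilde m-m|\le e$ on the supports of the weights in Step 3. Then, with high probability, $\hat\beta$, $\hat\theta$ and $\hat g$ have uniform errors at most $Cn^{-\eta}e$, and $\hat g$ is $C$-Lipschitz.*

*If also $\tilde m=z^T\tilde\theta(u)+\tilde g(x^T\beta')$ with $\tilde g$ $C$-Lipschitz, then*

$$\|\hat\beta-\beta\|\le Cn^{-\eta}\|\beta'-\beta\|+Cn^{-7\eta}e^{1+1/(2r)}.\tag{A.7}$$

**Proof.** Put $\Delta=m-\tilde m$. By (A.4), $E(R\mid O)=\Delta+\varsigma(\Delta)$, where $\varsigma(0)=0$ and $|\varsigma'|\le Cn^{-\eta}$ on $[-e,e]$. Moreover, $E(R^2\mid O)\le CV(a)$ and $R^2\le CV(a)/a$.

All weights satisfy $\int|A|\le C$ and $|A|\le C/b$. By Bernstein's inequality and (A.5),

$$\Big|\hat{\mathcal L}(A)-\int mA\Big|\le Cn^{-\eta}e+C\Big\{\frac{V(a)\log n}{nb}\Big\}^{1/2}\le Cn^{-\eta}e.$$

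The three integrals $\int mA$ equal $\lambda\beta$, $\theta_l(u_0)+O(b^r)$ and $g(t_0)+O(b^r+\|\hat\beta-\beta\|)$. This proves the error bounds. The errors have the order of the mesh, which gives the Lipschitz bound.

For (A.7), note that $\nabla_x\Delta=(g'-\tilde g')\beta+\tilde g'(\beta-\beta')$. Integrating by parts,

$$E\hat{\mathcal L}(-\nabla\omega)=\int\omega\{\nabla_xm+\varsigma'(\Delta)\nabla_x\Delta\}=\{\lambda+O(n^{-\eta})\}\beta+O(n^{-\eta}\|\beta'-\beta\|).$$

Normalization removes the scalar factor. The stochastic error is at most $C\{V(a)\log n/n\}^{1/2}$, and $V(a)\le n^{1-15\eta}e^{2+1/r}$. ∎

**Proof of Theorem 1.** We first analyze the tests. Let $V^\dagger$ be the right side of (3.1), and let $M$ be the number of observations used in $\hat F(a)$. With high probability, $M\ge cnb^2$ in Step 1 and $M\ge cn$ in Step 2. In both cases

$$V^\dagger/(a^2M)\le Cn^{-14\eta},\qquad aM\ge cn^{13\eta}.$$

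In Step 1, the second bound follows from the lower limit on $e$. In Step 2 it follows from (A.5), because inductively $n^\eta e$ exceeds an admissible accuracy level.

We have $|\phi_a''|\le Ca^{-3}$ and $E\phi_a''(Y-\tilde m)^2\le Ca^{-5}$. By Bernstein's inequality, $a^{3/2}\hat F(a)$ is within $n^{-\eta}(V^\dagger)^{-1/2}$ of its mean $a^{3/2}F(a)E\Psi_a''(\Delta)$. Together with (A.1) and (A.4), this gives two facts.

(i) A pair that passes test $j$ is $j$-admissible. If also $|\Delta|\le Cn^{-\eta}a$, then $\hat F(a)=F(a)\{1+O(n^{-\eta})\}$.

(ii) A pair with $V(a)\le Cn^{3\eta}Ne^{2+j/r}$ and $|\Delta|\le Cn^{-\eta}a$ passes test $j$.

Take a dyadic $e\in[h_2,2h_2)$, which lies in the grid by (A.3). By (A.2), some dyadic $a\ge e$ has $V(a)\le CNe^{2+2/r}$. This pair passes test 2 by Lemma 1 and (ii). So Step 1 returns a 2-admissible pair with $e\le2h_2$, and its fit has error at most $e$.

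For the returned pair, $e^{1/r}\le Cn^{-5\eta}$ by (A.3). Hence

$$W(n^\eta e)\le Cn^{8\eta}Ne^{2+2/r}\le Cn^{3\eta}Ne^{2+1/r},$$

and the first test in Step 2 is passed.

After each passed test, (i) and Lemma 2 show that the new fit has error at most the new value of $e$. The margins $2/\log n$ keep the next weights inside the region where this holds. By (2.2) and (A.2), every $e\in[h_*,2h_2]$ satisfies $W(n^\eta e)\le Cn^{3\eta}Ne^{2+1/r}$, so the loop cannot stop at such an $e$. By (A.5), it stops after at most $2/\eta+1$ passes. Thus

$$\bar e<n^{\eta/2}h_*(N).$$

Iterating (A.7) in Step 4 leaves an initial-error term $O(n^{-2})$, which is negligible by (A.5). Before thresholding, therefore,

$$\max_l\|\hat\theta_l-\theta_l\|_\infty\le Cn^{-\eta}\bar e=o(\lambda_1),\qquad \|\hat\beta-\beta\|\le Cn^{-7\eta}\bar e^{\,1+1/(2r)}=o(\lambda_2).$$

Since $\lambda_1=o(h_*)$ and $\lambda_2=o(\rho_*)$, both parts follow. ∎

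**Proof of Theorem 2.** In this proof, set

$$N=n^{1+\alpha},\quad H=h_*(N),\quad K=H^{-1/r},\quad\delta=HK^{-1/2},\quad\tau=n^{-\eta}H,\quad D\le n^{\eta/2},$$

where $\eta>0$ is chosen at the end. By (2.1) and (2.2),

$$nJ(H)=n^{-\alpha}K,\qquad NJ(a)\le a^{-2/r}\quad(a\le H).\tag{A.8}$$

By (A.3), $K$ lies between two positive powers of $n$. We write $\Lambda$ for any factor at most $n^{C_0\eta}$ for large $n$, with $C_0$ independent of $\eta$. We prove (a), and give the changes for (b) at the end.

*Step 1: the priors.* Let $\Gamma$ be a centered stationary Gaussian process with variance one, covariance supported in $[-1/2,1/2]$, and spectral density of order $(1+|\xi|)^{-2(r+\eta)-1}$. Such a covariance is obtained by multiplying a Matérn covariance by a smooth, compactly supported, positive definite function. It is Lipschitz, and the paths are locally Hölder of order $r$.

With $\varrho=\min(1,\min_i|t-t_i|)$, we have

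$$\mathrm{Var}\{\Gamma(t)\mid\Gamma(t_1),\dots,\Gamma(t_k)\}\ge\begin{cases}c\varrho^{2(r+\eta)}&\text{for all }k,\\ c\varrho^2&\text{for }k=1.\end{cases}\tag{A.9}$$

For the first bound, take a smooth bump $\chi$ of radius $\varrho$ with $\chi(t)=1$. Then $1=\chi(t)-\sum c_i\chi(t_i)$ for any coefficients $c_i$. Fourier inversion and the Cauchy–Schwarz inequality give

$$1\le C\,\mathrm{Var}\Big\{\Gamma(t)-\sum c_i\Gamma(t_i)\Big\}\int|\hat\chi(\xi)|^2(1+|\xi|)^{2(r+\eta)+1}d\xi,$$

and the integral is at most $C\varrho^{-2(r+\eta)}$. For the second bound, the conditional variance is at least the spectral average of $1-|\cos\xi(t-t_1)|$ when $|t-t_1|\le1$, and equals one otherwise.

Take independent copies $\Gamma_1,\Gamma_2$. For $v\in[0,1]$, set

$$\beta=(1,v\delta,0,\dots,0)^T,\qquad\theta_1(u)=\tau\Gamma_1(Ku),\qquad g(t)=t+\tau\Gamma_2(Kt),$$

and $\theta_l=0$ for $l>1$. Then $m=x_1+\zeta$, where

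$$\zeta(o)=v\delta x_2+\tau z_1\Gamma_1(Ku)+\tau\Gamma_2\{K(x_1+v\delta x_2)\}.$$

Let $\mathcal G$ be the event that both processes have Hölder norm at most $n^{\eta/2}$ on $[-2K,2K]$. Gaussian concentration on intervals of bounded length gives $P(\mathcal G^c)\le CK\exp(-c_\eta n^\eta)$. On $\mathcal G$, condition C2 holds and $|\zeta|\le H$. Let $\Pi_v$ be the law of the parameters given $\mathcal G$.

*Step 2: reduction to cumulants.* With respect to $\pi(o)\,do\,dy$, an observation has density

$$f_m(o,y)=f(y-m(o))\ge f_*(o,y):=f(|y-x_1|+1).$$

Let $\|\cdot\|$ be the $L^2$ norm with weight $1/f_*$ in each argument. Let $\kappa_d^v$ be the joint cumulant, under $\Pi_v$, of the values of $f_m$ at $d$ arguments. Put

$$\mathcal K_d=\kappa_d^1-\kappa_d^0,\qquad B_j=\sum_{\mathcal P}\bigotimes_{I\in\mathcal P}\mathcal K_{|I|},$$

where $\mathcal P$ runs over the partitions of $\{1,\dots,j\}$ and $B_0=1$. Because $\int f_m\,dy=1$, each $\mathcal K_d$ integrates to zero in every argument. So does $B_j$ for $j\ge1$. Substituting $\kappa^1=\kappa^0+\mathcal K$ in the moment–cumulant formula gives

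$$E_{\Pi_1}f_m^{\otimes D}=\sum_{I\subset\{1,\dots,D\}}B_I\otimes E_{\Pi_0}f_m^{\otimes I^c}.$$

Symmetrization preserves means and does not increase variance, so we may take $T$ to be a U-statistic of order $D$. Let $T_{j,m}$ be the $j$th degenerate projection of its kernel under $f_m$. The zero marginals of $B_j$ yield

$$E_1T-E_0T=\sum_{j=1}^D\binom DjE_{\Pi_0}\int T_{j,m}B_j.$$

Hoeffding's (1948) formula states that

$$\mathrm{Var}_m(T)=\sum_{j=1}^D\binom Dj^2\binom nj^{-1}\int T_{j,m}^2f_m^{\otimes j}.$$

By the Cauchy–Schwarz inequality and $f_m\ge f_*$,

$$(E_1T-E_0T)^2\le\mathrm{Var}_0(T)\sum_{j=1}^Dn^j\|B_j\|^2.$$

There are at most $j^j$ partitions of $j$ points. It therefore suffices to prove

$$n^d\|\mathcal K_d\|^2\le(\Lambda n^{-\alpha})^d,\qquad1\le d\le D,\tag{A.10}$$

and then to choose $\eta$ so small that $\Lambda\le n^{\alpha/2}$ and $D^2\le n^{\alpha/4}$.

*Step 3: a product bound.* Write $f=f_1+f_2$, where $f_1$ collects the scales $S\le H$. Define $\ell=\ell_1+\ell_2$ by

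$$\ell_1(t)=f_1(\cdot-t),\qquad\ell_2(t)=f_2(\cdot-t)-f_2\qquad(|t|\le H),$$

and $\ell_1(t)=\ell_2(t)=0$ for $|t|>H$. These are regarded as functions of $y-x_1$. Let $\|\cdot\|_y$ be the weighted norm with the covariates held fixed. By (A.1) and the formula for a product of normal densities,

$$0\le\langle\ell_1(t),\ell_1(t')\rangle_y\le C\iint_{(0,H]^2}\phi_{(s^2+s'^2)^{1/2}}(t-t')\,d\nu(s)\,d\nu(s').\tag{A.11}$$

For $s$ below a small constant $s_0$ and $|t|\le H$, we have $\|\phi_s'(\cdot-t)\|_y\le Cs^{-3/2}$. By the Cauchy–Schwarz inequality, the part of $f_2'(\cdot-t)$ from scales above $s_0$ has squared norm at most

$$\int_{s>s_0}\int\frac{\phi_s'(y-t)^2}{\phi_s(|y|+1)}\,dy\,d\nu(s)\le C.$$

Summing over dyadic scales and using (A.2),

$$\|\ell_2(t)\|_y\le CH\Big(1+\sum_{\text{dyadic }a\in(H,1]}\nu(0,a]a^{-3/2}\Big)\le CJ(H)^{1/2}\log n.\tag{A.12}$$

Define

$$\Omega(\sigma)=J(H)+\iint_{(0,H]^2}(s^2+s'^2+\sigma^2)^{-1/2}d\nu(s)\,d\nu(s').$$

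For $0<\sigma\le H$,

$$\Omega(\sigma)\le C\min\{1,\ J(H)H/\sigma,\ N^{-1}\sigma^{-2/r}\}.\tag{A.13}$$

The first bound uses $ES^{-1}\le L$, and the second uses (A.2). For the third, split the integral dyadically according to $\max(s,s')$. It is at most $C\sum\nu(0,a]^2/a$, summed over $a=2^{-i}H\ge\sigma$. Now apply (A.2) and (A.8).

Let $(\zeta_1,\dots,\zeta_d)$ be any Gaussian vector in which $\zeta_i$ has conditional standard deviation at least $\sigma_i$ given its predecessors. For any function $\varphi$ with $|\varphi|\le1$,

$$\Big\|E\,\varphi(\zeta)\bigotimes_i\ell(\zeta_i)\Big\|_y^2\le\Lambda^d\prod_i\Omega(\sigma_i).\tag{A.14}$$

To see this, expand $\ell=\ell_1+\ell_2$ into $2^d$ terms. With $\zeta'$ an independent copy, the squared norm of each term is at most $E\prod_i|\langle\ell_{j_i}(\zeta_i),\ell_{j_i}(\zeta_i')\rangle_y|$. Integrate out $\zeta_d,\dots,\zeta_1$ in turn, using (A.11) and (A.12).

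On $\mathcal G$, $f_m$ and $\ell(\zeta)$ differ by a fixed function, so $\mathcal K_d$ may be computed from $\ell(\zeta)$. Since $\|\ell\|_y\le C$, removing the conditioning on $\mathcal G$ changes $\mathcal K_d$ by at most $(Cd)^{d+1}P(\mathcal G^c)$ in norm. This is negligible in (A.10), because $D\log n=o(n^\eta)$. From now on the processes are unconditioned.

The cumulant is then a linear combination of the terms

$$M_{\mathcal P}^v=E\bigotimes_i\ell(\zeta_i^{\mathcal P}),$$

with coefficients whose moduli sum to at most $d^d$. In $\zeta^{\mathcal P}$, different blocks of the partition $\mathcal P$ use independent copies of the processes. Its conditional variances are at least those of $\zeta$, so every bound below holds for all $\mathcal P$.

*Step 4: the bipartite graph.* Given $o_1,\dots,o_d$, split the points $Ku_i$ into clusters by cutting at gaps larger than one. Do the same for the points $Kx_{i1}$. The clusters are the vertices of a bipartite multigraph, in which observation $i$ is an edge joining its two clusters.

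Since $K\delta\le K^{-1/2}<1/4$, process values in different clusters are independent for every $v$. Thus the cumulant vanishes unless the graph is connected. There are at most $d^{2d}\le\Lambda^d$ labelled graphs, so we may fix a connected one.

Order its edges so that each edge after the first meets an earlier one. Call a later edge *pendant* if it has a new vertex, and *closing* otherwise. We apply (A.14) and integrate over $o_d,\dots,o_1$, assigning one factor $n$ to each edge.

The first edge and all pendant edges have $\sigma_i\ge\tau$, because $z_1\ge1$. By (A.8) and (A.13), the first edge contributes

$$n\Omega(\tau)\le\Lambda Kn^{-\alpha}.$$

A pendant edge has one rescaled coordinate within distance $d$ of an earlier one. This event has probability at most $Cd^2/K$, so the edge contributes at most $\Lambda n^{-\alpha}$.

For a closing edge, consider the distances from its two process arguments to the nearest earlier arguments of the same process. Let $\varrho$ be the larger distance, truncated at one. The positions with $\varrho\le t$ have probability at most $Cd^4t^2/K^2$ for $t\le1$. By (A.9), $\sigma_i\ge c\tau\varrho^{r+\eta}$. Using the first and third bounds in (A.13), the edge contributes at most

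$$\Lambda n\Big\{\frac1{n^2K^2}+\sum_{\text{dyadic }t\in[1/n,1]}\frac{t^2}{K^2}\cdot\frac{K^2}{N}\,t^{-2-2\eta/r}\Big\}\le\Lambda n^{-\alpha}.$$

The product of these bounds is $K(\Lambda n^{-\alpha})^d$. It remains to gain one factor $1/K$.

*Step 5: graphs with a cycle.* Begin the ordering by going around a simple cycle, possibly a double edge. The edge that closes this cycle meets exactly one earlier edge at each end. The second bound in (A.9) therefore gives $\sigma_i\ge c\tau\varrho$. By the second bound in (A.13), this edge contributes at most

$$\Lambda n\sum_{\text{dyadic }t\le1}\frac{t^2}{K^2}\frac{J(H)}t\le\frac{\Lambda n^{-\alpha}}K.$$

This gives the required factor for $v=0$ and $v=1$ separately.

*Step 6: trees.* Here we use the difference between the priors. Let $\psi_v$ be the density of $\zeta^{\mathcal P}$, with mean $\mu_v$ and covariance $\tau^2\Sigma_v$. All later edges are pendant, so $\det\Sigma_v\ge1$. Since $\|\Sigma_v\|\le5d$, it follows that $\|\Sigma_v^{-1}\|\le(5d)^{d-1}$. Moreover,

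$$\|\partial_v\Sigma_v\|\le CdK\delta\le CdK^{-1/2},\qquad\|\partial_v\mu_v\|/\tau\le d^{1/2}n^\eta K^{-1/2}.$$

The score $\partial_v\log\psi_v$ is quadratic in the standardized vector, with coefficients bounded by $\Lambda^dK^{-1/2}$. Hence $|\partial_v\psi_v|\le\Lambda^dK^{-1/2}\tilde\psi_v$, where $\tilde\psi_v$ is the $N(\mu_v,2\tau^2\Sigma_v)$ density. Applying (A.14) under $\tilde\psi_v$ gives

$$\|\partial_vM_{\mathcal P}^v\|_y^2\le\Lambda^dK^{-1}\Omega(\tau)^d.$$

Integration over $v\in[0,1]$ gives the same bound for $\|M_{\mathcal P}^1-M_{\mathcal P}^0\|_y^2$. This supplies the factor $1/K$, and proves (A.10) and (2.4).

If the root mean squared error of $T$ were always below $\delta/4$, we would have $E_1T-E_0T\ge\delta/2$ and $\mathrm{Var}_0(T)\le\delta^2/16$. This contradicts (2.4), and (a) is proved.

For (b), keep $\beta=(1,0,\dots,0)^T$ and set $\theta_2(u)=vcH\chi\{K(u-1/2)\}$. Here $\chi$ is a smooth bump on $[-1,1]$ with $\chi(0)=1$, and $c$ is small. Only Step 6 changes. Now $\Sigma_v$ is constant and $\|\partial_v\mu_v\|/\tau\le\Lambda$. Also $\partial_v\mu_v=0$ unless $|u_i-1/2|\le1/K$ for some $i$. Sum over $i$ and start the ordering at that edge. Its restricted position supplies the factor $1/K$. ∎

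**Proof of Theorem 3.** Return to $N$ and $\eta$ of Section 3. Take $e=h_1(N)$, and let $a$ minimize $V$ on $[n^\eta e,1]$. This pair is 1-admissible by (A.2). It suffices to construct a fit with error at most $e$ on $\{|x^T\beta|\le1/3\}$. Repeated use of Lemma 2 with $\hat F=F$ then gives the result.

If $\theta=0$, apply the argument of Lemma 1 to the strips $\{x^T\tilde\beta\in I\}$. If $g$ is linear, apply it to the strips $\{u\in I'\}$. Each strip contains at least $cnb$ observations, so (A.5) with $j=1$ is enough. Both procedures take polynomial time.

In the full model, first maximize the modal criterion over a $b^r$-net, in supremum norm, of the regression functions allowed by C2. By the entropy bound for Hölder balls, the net has logarithmic size at most $C/b$. Write the maximizer as $A(u,z)+B(x)$ and the truth as $A_0+B_0$. By (A.6),

$$\int\Psi_a(A-A_0+B-B_0)\le Cn^{-2\eta}e^2.$$

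By Fubini's theorem and (A.4), there is a bounded constant $c_0$ for which $\int\Psi_a(B-B_0+c_0)$ and $\int\Psi_a(A-A_0-c_0)$ satisfy the same bound.

On fresh data, fit $P(u,z)+B(x)$ in each $u$-strip and $A(u,z)+P(x)$ in each index strip, with $P\in\mathcal Q$. By (A.4) and the argument of Lemma 1, the fitted polynomials are uniformly within $Cn^{-\eta}e$ of $A_0+c_0$ and $B_0-c_0$, respectively. Their sum is the required fit. ∎

**Proof of Corollary 1.** For (4.1), $F(a)\asymp1+w(w+a)^{-3}$, so $1/W(h)\asymp1+w^2(w+h)^{-3}$. With $N=n^{1\pm\alpha}$, put

$$\Phi_j(h)=NJ(h)h^{j/r}\asymp Nh^{2+j/r}\{1+w^2(w+h)^{-3}\}.$$

(a) Since $\Phi_1(w)\asymp Nw^{1+1/r}\to\infty$, we have $h_1<w$ and $\rho_1\asymp(w/N)^{1/2}$. Theorem 3 gives the upper bounds. By convexity, the Fisher information of $f$ is at most $ES^{-2}\le2/w$. Le Cam's two-point bound with $g(t)=t$ and $\theta=0$ gives the lower bound $c(w/n)^{1/2}$.

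(b) If $\gamma<r/(r+2)$, then $\Phi_2(w)\to\infty$. If $\gamma<3r/(4r+2)$, then

$$\min_{h\ge w}\Phi_1(h)\asymp\Phi_1(w^{2/3})\asymp Nw^{(4r+2)/(3r)}\to\infty.$$

In either case $h_*\le w$, so $\rho_*\asymp(w/N)^{1/2}$. Apply Theorem 1.

(c) Now $\Phi_1(w^{2/3})\to0$, and

$$\sup_{h\le w^{2/3}}\Phi_2(h)\le C\max\{\Phi_2(w),\Phi_2(w^{2/3})\}\to0.$$

Thus $h_*\ge w^{2/3}$, $W(h_*)\asymp1$ and $\rho_*\asymp N^{-1/2}$. Apply Theorem 2. ∎

**Proof of Corollary 2.** Take $n_1$ large, $n_{i+1}=2^{n_i}$ and $w_i=n_i^{-\gamma}$. Let $\nu$ put mass $2^{-i}w_i$ at $w_i$, and the remaining mass at one. Then C3 holds.

Fix $n=n_i$ and $a\ge n^{-2}$. The earlier atoms contribute $O(\log^2n)$ to $F(a)$, and the later ones contribute $o(1)$. Hence

$$F(a)=n^{o(1)}\{1+w_i(w_i+a)^{-3}\}$$

uniformly in such $a$. By (A.3), smaller $a$ play no role. The calculations of $\rho_1$ and $\rho_*$ in Corollary 1 therefore hold up to factors $n^{o(1)}$, and Theorems 2 and 3 apply. ∎
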